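# Least Squares-Based Permutation Tests in Time Series with Arbitrarily Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano and Tirlea constructed a permutation test for regression coefficients that is exact when the regressors are exchangeable given the responses, and asymptotically valid for stationary, strongly mixing series with a fixed number $p$ of regressors. We remove the restriction on $p$. For absolutely regular series, we give a permutation test whose level error has a bound involving neither $p$ nor the covariance matrix of the regressors. Stationarity is not needed, and the test is exact if either series is exchangeable given the other. For fixed $p$, it is valid under strong mixing with about half the moments previously assumed. For stationary series with $p=o(n)$, it attains the local power of the Wald test that knows the long-run covariance matrix. We also show that the earlier test can have null rejection probability tending to one when $p$ is an arbitrarily small power of $n$.

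## 1. Introduction

A regression of a response $Y_t$ on a vector $X_t\in\mathbb R^p$ commonly begins with a test of

$$H_0:\beta=0, \tag{1.1}$$

where $\beta$ is the population least squares coefficient. In a time series, the observations are dependent, their distribution may drift, and $p$ need not be small relative to the sample size $n$. One would like a test that tolerates all three features and is exact when the data happen to be exchangeable.

Romano and Tirlea [1, Theorem 3.2] addressed the first feature. They studentize the least squares estimator by a lag-window estimate of its long-run covariance, and match the sampling and permutation limits of the resulting statistic. They assume that $p$ is fixed, that $Z_t=(Y_t,X_t)$ is stationary with nondegenerate covariances, and that for some $\delta>0$,

$$\|Z_1\|_{8+4\delta}<\infty,\qquad \sum_k\alpha_Z(k)^{\delta/(2+\delta)}<\infty. \tag{1.2}$$

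For independent observations and a fixed number of tested coefficients, robust permutation tests appear in [2, 3, 4]. The finite-sample guarantees of [5, 6] rest on exchangeability of the errors, or on closeness to it in total variation. Tests for time series of growing dimension include those of [7] for regression, [8] for means, [9] for marginal regressions and [10] for independence. These are asymptotic procedures without permutation exactness. For independent data, [11] obtains validity across dimensions by sample splitting, and [12] calibrates a quadratic test of means under arbitrary covariances. We know of no permutation test of (1.1) that has been proved valid under serial dependence when $p$ grows.

Our goal is a test with the following properties.

1. It is asymptotically valid for arbitrary $p$, without stationarity, if the series is absolutely regular.
2. For fixed $p$, it is valid under the mixing condition in (1.2) and moments of any order greater than $4+2\delta$.
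3. It is exact if the regressors are exchangeable given the responses, or the responses are exchangeable given the regressors.
4. For stationary series with $p=o(n)$, it loses no local power relative to the Wald test with known covariance.

A new statistic is needed, because the test of [1] can fail when $p=n^\epsilon$ (Example 3.2).

The idea is as follows. We compute the least squares score on separated blocks of time and form a quadratic statistic that omits the product of each block with itself. This statistic is linear in each block. A Gaussian comparison therefore involves only scalar projections of the scores, whatever $p$ may be. Its sampling and permutation distributions depend on different covariance matrices, so we replace the statistic by its rank under sign changes of the blocks. That rank is nearly uniform in both cases. Finally, we permute only within blocks, which keeps the permuted scores nearly independent.

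Several ingredients are borrowed. Quadratic statistics without diagonal terms are used in [13, 14]. Their calibration by sign changes, justified by a Lindeberg argument, is due to Wang and Xu [12] for independent data; see [15] for the underlying invariance principle. Sign changes of cluster-level estimates appear in [16], and stratified permutations in [3]. Transforming a statistic by an estimate of its distribution function is Beran's prepivoting [17], applied to permutation tests in [18, 19]. We analyze conditional distributions by Hoeffding's device of two independent randomizations [20].

Section 2 gives the assumptions and defines the test. Section 3 contains the main result, Theorem 3.2, and examples. Section 4 treats power. Proofs are collected in the supplement following Section 5.

## 2. Preliminaries

We observe $Z_t=(Y_t,X_t)\in\mathbb R\times\mathbb R^p$ for $t\in[n]=\{1,\dots,n\}$. Both $p$ and the law of the data may depend on $n$. Without stationarity, $H_0$ means that $\operatorname{Cov}(X_t,Y_t)=0$ for every $t$.

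Let $\alpha_Z(k)$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $t$, $A\in\sigma(Z_s:s\le t)$ and $A'\in\sigma(Z_s:s\ge t+k)$. The absolute regularity coefficient $\beta_Z(k)$ is the largest total variation distance between the joint law of such a past and future and the product of their laws.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm.

Fix $r>2$, $a>r/(r-2)$ and $K\ge1$. We assume that there are a positive definite matrix $\Sigma$ and a number $\sigma>0$, both unknown, such that

$$\tilde X_t=\Sigma^{-1/2}(X_t-\mathbb EX_t),\qquad \tilde Y_t=(Y_t-\mathbb EY_t)/\sigma$$

satisfy the following for every unit vector $u$.

- **(A1)** For every $t$, each of $u^T\tilde X_t$ and $\tilde Y_t$ has $L^{2r}$ norm at most $K$ and variance at least $1/K$.
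- **(A2)** The strong mixing coefficients of the bivariate series $(u^T\tilde X_t,\tilde Y_t)$ are at most $Kk^{-a}$.
- **(A3)** $\operatorname{Var}\big(\sum_{t\in B}u^T\tilde X_t\tilde Y_t\big)\ge|B|/K$ for every interval $B$ of length $|B|\ge K$.

Since $a>r/(r-2)$, we may fix $q\in(2,3]$ with $1/q-1/r>1/(2a)$. Below, $c$ and $C$ denote positive constants depending only on $(r,a,K,q)$.

*The statistic.* Set aside the first $n_0\ge0$ observations as a pilot sample. After it, place $L\ge2$ blocks $B_1,\dots,B_L$ of length $m\ge2$, each preceded by a gap of length $g\ge1$. Put $N=Lm$ and

$$S(B)=\sum_{t\in B}(X_t-\bar X_B)(Y_t-\bar Y_B),\qquad S_l=N^{-1/2}S(B_l).$$

Thus $S(B)$ is the numerator of the least squares coefficient on $B$.

Let $M$ be any nonzero positive semidefinite matrix that is a measurable function of the pilot. One may take $n_0=0$ and $M=I_p$. Define

$$Q(v)=\sum_{k\ne l}v_k^TMv_l,\qquad T_n=2^{-L}\sum_{\varepsilon\in\{-1,1\}^L}\mathbf 1\{Q(\varepsilon S)\le Q(S)\},$$

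where $S=(S_1,\dots,S_L)$ and $\varepsilon S=(\varepsilon_1S_1,\dots,\varepsilon_LS_L)$.

*The test.* Let $G$ be the group of permutations that map each block to itself and fix all other indices. Let $S_l^\pi$ and $T_n^\pi$ be computed from $(Y_t,X_{\pi(t)})$. The permutation distribution is

$$\hat R_n(t)=|G|^{-1}\sum_{\pi\in G}\mathbf 1\{T_n^\pi\le t\}.$$

The test $\phi_n$ of nominal level $\alpha\in(0,1)$ rejects when $T_n$ exceeds the $1-\alpha$ quantile of $\hat R_n$, with the usual randomization at equality [21, Section 17.2]. Throughout, $\Pi$ is uniform on $G$ and $\varepsilon$ is a uniform sign vector. They are independent of each other and of the data $Z$.

Replacing $(X_t,Y_t,M)$ by $(\Sigma^{-1/2}X_t,\,Y_t/\sigma,\,\Sigma^{1/2}M\Sigma^{1/2})$ changes no $T_n^\pi$, and neither does rescaling $M$. In the analysis we therefore take

$$\Sigma=I_p,\qquad \sigma=1,\qquad \|M\|_F=1. \tag{2.1}$$

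In these coordinates, let $d$ be the largest value of $|\mathbb EZ_s-\mathbb EZ_t|$ with $s$ and $t$ in the same block. For constant means, $d=0$. Our bounds are expressed through

$$\Delta_n=L^{1-q/2}+\sqrt{L/m}+\sqrt N\,d^2+\kappa,\qquad
\kappa=L\min\big\{\beta_Z(g),\ (3pL^4)^{2p}\alpha_Z(g)\big\}. \tag{2.2}$$

The first entry of the minimum gives a bound free of $p$. The second covers series that are only strongly mixing.

**Lemma 2.1.** *Assume (A1)–(A3) and $m^{-1}+d\le c$. If $V$ is $S_l-\mathbb ES_l$ or $S_l^\Pi$, then for every unit vector $u$,*

$$cL^{-1/2}\le\|u^TV\|_2\le\|u^TV\|_q\le CL^{-1/2}.$$

*Moreover, $\mathbb E[S_l^\Pi\mid Z]=0$ and*

$$\Big|\mathbb ES(B_l)-\sum_{t\in B_l}\operatorname{Cov}(X_t,Y_t)\Big|\le C(1+md^2).$$

## 3. Testing for regression coefficients

We first describe the distributions of $Q$ before calibration. Put

$$\Omega=\sum_l\operatorname{Cov}(S_l),\qquad \Omega^*=\sum_l\operatorname{Cov}(S_l^\Pi).$$

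For fixed $M$, let $H_{\Omega,\mu}$ be the distribution function of

$$(\xi+\mu)^TM(\xi+\mu)-\operatorname{tr}(M\Omega),\qquad \xi\sim N(0,\Omega),$$

and write $H_\Omega=H_{\Omega,0}$. The following condition covers both $H_0$ and local alternatives.

- **(A4)** $\operatorname{Cov}(X_t,Y_t)=\mu/\sqrt N$ for all $t$, where $|\mu|^2\|M\|\le K$ almost surely.

**Theorem 3.1.** *Assume (A1)–(A3).*

*(i) Under (A4), for every real-valued measurable function $x$ of the pilot,*

$$\big|\mathbb P(Q(S)\le x)-\mathbb EH_{\Omega,\mu}(x)\big|\le C\Delta_n^{1/8}.$$

*(ii) With or without (A4),*

$$\mathbb E\sup_x\big|\mathbb P(Q(S^\Pi)\le x\mid Z)-H_{\Omega^*}(x)\big|\le C\Delta_n^{1/16}.$$

The laws $H_\Omega$ and $H_{\Omega^*}$ may differ in shape as well as scale. Sign changes estimate each of them without requiring consistent estimation of either matrix.

**Lemma 3.1.** *Assume (A1)–(A3), and let*

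$$\hat F(x)=\mathbb P(Q(\varepsilon S)\le x\mid Z),\qquad \hat F^\Pi(x)=\mathbb P(Q(\varepsilon S^\Pi)\le x\mid Z,\Pi).$$

*Then $\mathbb E\sup_x|\hat F^\Pi(x)-H_{\Omega^*}(x)|\le C\Delta_n^{1/16}$. Under (A4), also $\mathbb E\sup_x|\hat F(x)-H_\Omega(x)|\le C\Delta_n^{1/16}$.*

Since $T_n=\hat F(Q(S))$, these two results lead to the main theorem.

**Theorem 3.2.** *Let $n$, $p$ and the pilot-based matrix $M$ be arbitrary. Under (A1)–(A3), the following hold with $C$ depending only on $(r,a,K,q)$.*

*(i) Under $H_0$,*
$$\sup_{t\in[0,1]}|\mathbb P(T_n\le t)-t|\le C\Delta_n^{1/32}.$$

*(ii) Whether or not $H_0$ holds,*
$$\mathbb E\sup_{t\in[0,1]}|\hat R_n(t)-t|\le C\Delta_n^{1/32}.$$

*(iii) Under $H_0$,*
$$|\mathbb E\phi_n-\alpha|\le C\Delta_n^{1/64}.$$

*The last assertion requires none of (A1)–(A3).*

*(iv) If the law of the data is invariant under the action of $G$ on the $X_t$, or under its action on the $Y_t$, then $\mathbb E\phi_n=\alpha$.*

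**Remark 3.1.** Take $n_0\le n/2$ and

$$L=\lceil\log^2n\rceil,\qquad g=\lceil\sqrt n\,\rceil,\qquad m=\lfloor(n-n_0)/L\rfloor-g. \tag{3.1}$$

If the means are constant and $\beta_Z(g)=o(1/\log^2n)$, then $\Delta_n\to0$ for every sequence $p=p_n$.

Unknown trends in both series can also be allowed. If the standardized mean is a $K$-Lipschitz function of $t/n$, then $d\le K/L$. If in addition $\beta_Z(k)\le K/k$, using $L=\lceil n^{3/8}\rceil$ in (3.1) gives $\Delta_n=O(n^{-c})$.

**Remark 3.2.** Every null process covered by [1, Theorem 3.2] is covered here. By monotonicity, (1.2) gives $\alpha_Z(k)=O(k^{-a})$ with $a=(2+\delta)/\delta$. The requirement $a>r/(r-2)$ then reads $2r>4+2\delta$. Condition (A3) follows from positive definiteness of the long-run covariance. For fixed $p$, the second entry of the minimum in (2.2) shows that $\Delta_n\to0$ under (3.1).

Part (iv) also enlarges the class on which exactness is guaranteed. It includes i.i.d. responses with an arbitrary independent or deterministic design. Lag-window estimators depend on the order of the pairs, so the argument for this case does not apply to them.

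**Remark 3.3.** For fixed $p$, the vector form of the conclusions in [1] is also available. Under (A1)–(A3) and $\Delta_n\to0$, the statistic

$$\Big(\sum_lS_lS_l^T\Big)^{-1/2}\sum_lS_l$$

converges to $N(0,I_p)$ under $H_0$. Its permutation distribution function over $G$ converges uniformly, in probability, to that of $N(0,I_p)$. Rejection regions other than balls may therefore be used.

**Example 3.1 (Vector autoregression).** Let $Z_t=RZ_{t-1}+e_t$ be a stationary Gaussian autoregression with $\beta=0$. Standardize $X_t$ and $Y_t$ so that $\operatorname{Cov}(Z_t)=I_{p+1}$, and suppose that $\|R\|\le\rho<1$.

For Gaussian vectors, maximal correlation is attained by linear functions, so $\alpha_Z(k)\le\rho^k$. The spectral density shows that the covariance matrix of any stretch of the series has eigenvalues at least $(1-\rho)/(1+\rho)$. The variance formula for Gaussian quadratic forms then gives (A3). By the Markov property and Pinsker's inequality,

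$$\beta_Z(k)\le\rho^k\sqrt{(p+1)/(1-\rho^2)}.$$

Hence (3.1) gives a valid test when $\log p=o(\sqrt n)$. With wider gaps and $L\to\infty$ slowly enough, $\log p=o(n)$ suffices.

**Example 3.2 (Failure of lag-window studentization).** Fix $\epsilon\in(0,1/20]$. Take a stationary renewal process whose interarrival time $\ell$ satisfies $\mathbb P(\ell\ge k)=k^{-2-\epsilon}$. Let $Z_t$ be uniform on $\{-1,1\}^{p+1}$, drawn afresh at each renewal and constant in between.

Then $H_0$, (1.2) and (A1)–(A3) hold, and $\beta_Z(k)=O(k^{-1-\epsilon/2})$ uniformly in $p$. Our test, tuned by (3.1), is thus asymptotically valid for every sequence $p_n$.

Now take $p=\lceil n^\epsilon\rceil$. Consider the permutation test implemented in [1, Section 5.1], which uses

$$\tilde C_n=n\hat\beta_n^T\hat\Sigma_X\hat\Gamma_n^{-1}\hat\Sigma_X\hat\beta_n.$$

Here $\hat\beta_n$ is the least squares estimator, $\hat\Sigma_X$ is the sample covariance matrix, and $\hat\Gamma_n$ is the lag-window estimator with bandwidth $\lfloor n^{1/3}\rfloor+1$. We prove in Section S.5 that its rejection probability tends to one.

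**Example 3.3 (Strong mixing does not suffice in arbitrary dimension).** Fix $n$ and let $p\to\infty$. Let the $Y_t$ be independent uniform signs and put $X_t=Y_t(\zeta_t+p^{-1/8}\zeta_0)$, where $\zeta_0,\dots,\zeta_n$ are independent $N(0,I_p)$ vectors, independent of the signs.

The Gaussian maximal correlation formula gives $\alpha_Z(k)\le np^{-1/4}$ for all $k\ge1$. So $H_0$ and (A1)–(A3) hold for large $p$, with constants free of $n$. Put $w_l=\sum_{t\in B_l}(Y_t-\bar Y_{B_l})^2$. For $k\ne l$,

$$S(B_k)^TS(B_l)=p^{3/4}w_kw_l+O_P(\sqrt p).$$

With $M=I_p$, it follows that $\liminf_p\mathbb P(T_n=1)\ge1-L2^{1-m}$. Theorem 3.2 would therefore be false if $\kappa$ were replaced by $L\alpha_Z(g)$.

## 4. Local power

In this section the data are, for each $n$, part of a stationary sequence satisfying (A1)–(A3), with constants independent of $n$. Let $\Sigma_X=\operatorname{Cov}(X_1)$ and

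$$\Gamma=\lim_{k\to\infty}\frac1k\operatorname{Cov}\Big(\sum_{t\le k}(X_t-\mathbb EX_t)(Y_t-\mathbb EY_t)\Big),\qquad \lambda_n=n\beta^T\Sigma_X\Gamma^{-1}\Sigma_X\beta.$$

Our benchmark is the power of the Wald test for a Gaussian score with known covariance $\Gamma$. This is $\mathbb P(\chi_p^2(\lambda_n)>c_{p,\alpha})$, where $c_{p,\alpha}$ is the $1-\alpha$ quantile of $\chi^2_p$. It is nontrivial on the scale $\lambda_n\asymp\sqrt p$.

Divide the pilot into $J$ consecutive batches $P_j$ of length $b$, so that $n_0=Jb$, and put

$$\hat\Gamma=n_0^{-1}\sum_{j=1}^JS(P_j)S(P_j)^T.$$

If $\hat\Gamma$ is singular, interpret its inverse as $I_p$.

**Theorem 4.1.** *Suppose that $\Delta_n\to0$, $N/n\to1$ and $\lambda_n=O(\sqrt p)$. Suppose also that one of the following holds, before normalization of $M$.*

*(a) $M$ is nonrandom and $\|\Gamma^{1/2}M\Gamma^{1/2}-I_p\|\to0$.*

*(b) $M=\hat\Gamma^{-1}$, $b\to\infty$, $J/p\to\infty$, and either $p$ is bounded or $\beta_Z(b)\to0$.*

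*Then*

$$\mathbb E\phi_n-\mathbb P\big(\chi_p^2(\lambda_n)>c_{p,\alpha}\big)\to0.$$

*If $p$ is fixed, then with probability tending to one, $\phi_n$ agrees with the test that rejects when $n\hat\beta_n^T\hat\Sigma_X\Gamma^{-1}\hat\Sigma_X\hat\beta_n>c_{p,\alpha}$.*

**Remark 4.1.** If $p=o(n)$, take $b=\lceil(n/p)^{1/3}\rceil$ and $J=pb$, and use (3.1). Then $n_0=o(n)$, and (b) applies whenever $\beta_Z(k)=o(1/\log^2k)$ uniformly in $n$. No sparsity or bound on the condition number of $\Gamma$ is needed. For fixed $p$, the quadratic test of [1] is equivalent to the same Wald test when its variance estimator is consistent for $\Gamma$. The wider validity of $\phi_n$ then has no first-order cost.

## 5. Conclusions

Permutation exactness and robustness to serial dependence can be obtained together for any number of regressors. The test constructed here covers the null processes of [1], dispenses with stationarity, and attains the Wald benchmark throughout $p=o(n)$.

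The exponents in Theorem 3.2 have not been optimized. They establish uniformity in the dimension but do not give useful numerical bounds at moderate sample sizes. We have not studied the finite-sample choice of $L$ and $g$.

## Supplement: Proofs

We use (2.1). We may assume that $\Delta=\Delta_n$ is smaller than a fixed constant, since otherwise the bounds of Section 3 are trivial. Lemma 2.1 then applies, and the eigenvalues of $\Omega$ and $\Omega^*$ lie in $[c,C]$.

### S.1. Proof of Lemma 2.1

We use the following consequence of [22, Theorem 4.1], which does not require stationarity. If $\xi_t$ are centered with strong mixing coefficients at most $Kk^{-a}$, and if $2<s<v$ and $1/s-1/v>1/(2a)$, then

$$\Big\|\sum_{t\le m}\xi_t\Big\|_s\le C(s,v,a,K)\sqrt m\,\max_t\|\xi_t\|_v. \tag{S.1}$$

Fix a block $B$ and a unit vector $u$. Write $x_t=u^T\tilde X_t$ and $y_t=\tilde Y_t$, and let bars denote block averages. Let $e_t$ and $f_t$ be $u^T\mathbb EX_t$ and $\mathbb EY_t$ minus their block averages, so that $|e_t|,|f_t|\le d$. Then

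$$u^TS(B)=\sum x_ty_t-m\bar x\bar y+\sum(e_ty_t+f_tx_t)+\sum e_tf_t. \tag{S.2}$$

By (S.1) with $(s,v)=(q,r)$, the first term, after centering, has $L^q$ norm at most $C\sqrt m$. The third term is centered and has $L^q$ norm at most $Cd\sqrt m$.

Next apply (S.1) with $v=2r$ and $1/s=1/q-1/(2r)$. This gives $\|\bar x\|_s,\|\bar y\|_s\le Cm^{-1/2}$. Since also $\|\bar y\|_{2r}\le K$, Hölder's inequality and interpolation yield

$$\|m\bar x\bar y\|_1\le C,\qquad \|m\bar x\bar y\|_q\le C\sqrt m,\qquad \|m\bar x\bar y\|_2\le Cm^{1/2-c}. \tag{S.3}$$

Together with (A3), these bounds prove the claims about $S_l$ and $\mathbb ES(B_l)$.

For the permuted score, put $x_t^*=x_t-\bar x+e_t$, $y_t^*=y_t-\bar y+f_t$ and $A=\sum x^*_{\Pi(t)}y_t^*$. Both starred sequences sum to zero, so

$$\mathbb E[A\mid Z]=0,\qquad \mathbb E[A^2\mid Z]=\frac1{m-1}\sum x_t^{*2}\sum y_t^{*2}.$$

By (S.1), $m^{-1}\sum x_t^{*2}$ is within $C(m^{-1/2}+d)$ in $L^1$ of $m^{-1}\sum\mathbb Ex_t^2\ge1/K$. The same holds for $y$. With probability at least $1/2$, both averages thus exceed $1/(2K)$, and so $\mathbb EA^2\ge cm$.

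To bound $\mathbb E[A^4\mid Z]$, group the four time indices by their pattern of equalities. A pattern with $k$ classes of sizes $j_1,\dots,j_k$ contributes

$$\frac{\big(\sum'\prod_i(x^*_{t_i})^{j_i}\big)\big(\sum'\prod_i(y^*_{t_i})^{j_i}\big)}{m(m-1)\cdots(m-k+1)},$$

where $\sum'$ runs over distinct indices. By inclusion–exclusion and $\sum x_t^*=0$, the first factor is a fixed linear combination of $\sum x_t^{*4}$ and $(\sum x_t^{*2})^2$. For $k=1$ it equals $\sum x_t^{*4}$. Its modulus is therefore at most $Cm^{\min(k,2)}\overline{x^{*4}}$. Consequently,

$$\mathbb E[A^4\mid Z]\le Cm^2\,\overline{x^{*4}}\;\overline{y^{*4}}.$$

Since $2<q<\min(r,4)$, the Jensen and Cauchy–Schwarz inequalities give $\mathbb E|A|^q\le Cm^{q/2}$. ∎

### S.2. Auxiliary lemmas

**Lemma S.1.** *If $\Omega\succeq cI_p$, then $H_{\Omega,\mu}(x+h)-H_{\Omega,\mu}(x)\le C\sqrt h$ for all $\mu$, $x$ and $h>0$.*

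*Proof.* The eigenvalues $\theta_j$ of $\Omega^{1/2}M\Omega^{1/2}$ satisfy $\sum\theta_j^2\ge c$. The characteristic function $\chi$ of $H_{\Omega,\mu}$ thus obeys

$$|\chi(t)|\le\prod_j(1+4\theta_j^2t^2)^{-1/4}\le(1+4ct^2)^{-1/4}.$$

Esseen's concentration inequality [23] bounds the mass of an interval of length $h$ by $Ch\int_{|t|\le1/h}|\chi(t)|\,dt$, which gives the claim. ∎

Let $(\Pi',\varepsilon')$ be an independent copy of $(\Pi,\varepsilon)$. Let $D_0$ be the pilot. Let $D_l$ consist of the data on $B_l$, the restrictions of $\Pi$ and $\Pi'$ to $B_l$, and $\varepsilon_l,\varepsilon_l'$. Write $\mathbb P^\circ$ for the law under which $D_0,\dots,D_L$ are independent with their original marginals.

A *test function* is a function $f(y,y')$, possibly depending on $D_0$, such that $|f|\le1$ and its partial derivatives of orders one to three are bounded by a constant $\Lambda\ge1$.

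**Lemma S.2.** *Let $U_l,U_l'\in\mathbb R^p$ be functions of $D_l$ with $\sum_l\mathbb E(|U_l|^2+|U_l'|^2)\le Cp$. For every test function,*

$$\big|\mathbb Ef(Q(U),Q(U'))-\mathbb E^\circ f(Q(U),Q(U'))\big|\le C(\kappa+\Lambda/L).$$

*Proof.* The auxiliary variables are independent across blocks and independent of the data. Conditioning on them shows that they increase neither mixing coefficient. Detaching one block at a time, the total variation distance between $\mathbb P$ and $\mathbb P^\circ$ is at most $L\beta_Z(g)$. This handles the first entry in $\kappa$.

For the second entry we discretize, as in [24]. Put $R=\sqrt{pL}$. Under either law, all the vectors $(U_l,U_l')$ lie in the ball of radius $R$, except with probability $C/L$. This ball has an $(L^3R)^{-1}$-net with $\nu\le(3pL^4)^{2p}$ points. Map each vector in the ball to a nearest net point, and each other vector to zero. Since $\|M\|\le1$, this changes $Q(U)$ and $Q(U')$ by at most $2/L$ off the exceptional event.

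For any event $A$ determined by $D_l$,

$$\mathbb E\big|\mathbb P(A\mid D_0,\dots,D_{l-1})-\mathbb P(A)\big|\le2\alpha_Z(g).$$

Sum this over the possible values of the discretized vector, and then over $l$. The joint law of $D_0$ and the discretized vectors is within $L(\nu+1)\alpha_Z(g)$ of the product law in total variation. The bound follows. ∎

**Lemma S.3.** *Let $V_l,V_l'$ be centered functions of $D_l$ with $\mathbb EV_lV_l'^T=0$ and $\|u^TV_l\|_q,\|u^TV_l'\|_q\le CL^{-1/2}|u|$ for all $u$. Let $v$ be a function of $D_0$ with $|v|\le C$. Let $\xi,\xi'$ be independent centered Gaussian vectors, independent of $D_0$, with covariances $\Theta=\sum\operatorname{Cov}(V_l)$ and $\Theta'=\sum\operatorname{Cov}(V_l')$. For every test function,*

$$\mathbb E^\circ f\Big(Q(V)+2v^T\sum_lV_l,\ Q(V')\Big)$$

*differs by at most $C\Lambda L^{1-q/2}$ from*

$$\mathbb Ef\big(\xi^TM\xi-\operatorname{tr}(M\Theta)+2v^T\xi,\ \ \xi'^TM\xi'-\operatorname{tr}(M\Theta')\big).$$

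*Proof.* Work under $\mathbb P^\circ$ and condition on $D_0$. Replace the pairs $(V_l,V_l')$, one at a time, by independent centered Gaussian pairs $(\xi_l,\xi_l')$ with the same covariances.

At step $l$, the two arguments of $f$ depend on the $l$th pair only through the additive terms $2h^TV_l$ and $2h'^TV_l'$, where

$$h=v+M\sum_{k\ne l}U_k,\qquad h'=M\sum_{k\ne l}U_k'.$$

Here each $(U_k,U_k')$ is an original pair or its replacement, so $(h,h')$ is independent of the $l$th pair. If $M_j^T$ is the $j$th row of $M$, the Minkowski and Marcinkiewicz–Zygmund inequalities give

$$\Big\|\,\Big|M\sum_{k\ne l}U_k\Big|\,\Big\|_q^2\le\sum_j\Big\|\sum_{k\ne l}M_j^TU_k\Big\|_q^2\le C\sum_j|M_j|^2=C.$$

Conditioning on $h$ now yields $\mathbb E^\circ|h^TV_l|^q\le CL^{-q/2}$. The same bound holds for the primed and Gaussian terms.

Expand $f$ to second order in the two additive terms. The expectations of the Taylor polynomials agree for the original and Gaussian pairs. For an increment $z$, the remainder is at most $C\Lambda\min(|z|^2,|z|^3)\le C\Lambda|z|^q$. All $L$ replacements together therefore cost at most $C\Lambda L^{1-q/2}$.

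The Gaussian sums $\xi=\sum\xi_l$ and $\xi'=\sum\xi_l'$ are uncorrelated, hence independent. Finally,

$$Q(\xi_1,\dots,\xi_L)=\xi^TM\xi-\sum_l\xi_l^TM\xi_l.$$

The last sum has mean $\operatorname{tr}(M\Theta)$ and variance at most $2\sum_l\|\operatorname{Cov}(V_l)\|^2\le C/L$. Replacing it and its primed version by their means costs $C\Lambda L^{-1/2}\le C\Lambda L^{1-q/2}$. ∎

### S.3. Proofs of Theorem 3.1 and Lemma 3.1

*Step 1: removing the means.* Assume (A4). Put $\mu_l=\mathbb ES_l$, $V_l=S_l-\mu_l$ and $|x|_M=(x^TMx)^{1/2}$. Note that $|Mx|\le|x|_M\le|x|$. Lemma 2.1 and (A4) give

$$|\mu_l-\mu/L|\le C\Delta/L,\qquad |\mu|_M\le C,\qquad |\mu_l|_M\le C/L,\qquad \Big|\sum_{k\ne l}\mu_k-\mu\Big|_M\le C\Delta.$$

Since $\|M\|\ge p^{-1/2}$, we also have $|\mu|^2\le K\sqrt p$. Hence $\sum_l\mathbb E|S_l|^2\le Cp$, as Lemma S.2 requires.

Expand

$$Q(S)=Q(V)+2\sum_lV_l^TM\sum_{k\ne l}\mu_k+\sum_{k\ne l}\mu_k^TM\mu_l.$$

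By independence and the bounds above,

$$\mathbb E^\circ\Big|Q(S)-Q(V)-2\mu^TM\sum_lV_l-\mu^TM\mu\Big|\le C\Delta. \tag{S.4}$$

In the corresponding expansion of $Q(\varepsilon S)$, the term linear in $V$ has second moment at most $C\sum_k|\mu_k|_M^2\le C/L$, given the pilot. The last term has second moment $2\sum_{k\ne l}(\mu_k^TM\mu_l)^2\le C/L^2$. Therefore

$$\mathbb E^\circ|Q(\varepsilon S)-Q(\varepsilon V)|\le CL^{-1/2}\le C\Delta. \tag{S.5}$$

*Step 2: the sampling distribution.* Put $h=\Delta^{1/4}$. For a pilot-measurable $x$, choose a smooth $\psi$ with

$$\mathbf 1\{y\le x\}\le\psi(y)\le\mathbf 1\{y\le x+h\}$$

and first three derivatives bounded by $Ch^{-3}$. Apply Lemma S.2, then (S.4), then Lemma S.3 with $v=M\mu$ and $V'=0$. We obtain

$$\Big|\mathbb E\psi(Q(S))-\mathbb E\int\psi\,dH_{\Omega,\mu}\Big|\le Ch^{-3}\Delta.$$

Use this at $x$ and at $x-h$. By Lemma S.1, the error in Theorem 3.1(i) is at most $C(h^{-3}\Delta+\sqrt h)\le C\Delta^{1/8}$.

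*Step 3: the conditional distributions.* The three remaining claims correspond to the rows below.

| $U$ | $U'$ | Conditioning variables | $H$ |
|---|---|---|---|
| $S^\Pi$ | $S^{\Pi'}$ | $Z$ | $H_{\Omega^*}$ |
| $\varepsilon S^\Pi$ | $\varepsilon'S^\Pi$ | $Z,\Pi$ | $H_{\Omega^*}$ |
| $\varepsilon S$ | $\varepsilon'S$ | $Z$ | $H_\Omega$ |

In each row, $Q(U)$ and $Q(U')$ are conditionally independent with a common distribution function $F$. Put $\bar\psi=\int\psi\,dH$ and $f(y,y')=(\psi(y)-\bar\psi)(\psi(y')-\bar\psi)$. Then

$$\mathbb E\Big(\int\psi\,dF-\bar\psi\Big)^2=\mathbb Ef(Q(U),Q(U')). \tag{S.6}$$

Pass to $\mathbb P^\circ$ by Lemma S.2. In the third row, also replace $S$ by $V$ using (S.5). In every row the two resulting vectors for block $l$ are centered and uncorrelated, so Lemma S.3 applies with $v=0$. The Gaussian expectation of $f$ is zero. Thus (S.6) is at most $Ch^{-3}\Delta=C\Delta^{1/4}$.

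Using $x$ and $x-h$ as before, we get

$$\mathbb E|F(x)-H(x)|\le C\Delta^{1/8}$$

for every pilot-measurable $x$. Apply this at the $j/k$ quantiles of $H$, for $1\le j<k$. Since $H$ is continuous, monotonicity gives

$$\mathbb E\sup_x|F(x)-H(x)|\le1/k+Ck\Delta^{1/8}.$$

Taking $k=\lceil\Delta^{-1/16}\rceil$ completes both proofs. ∎

### S.4. Proofs of Theorem 3.2 and Remark 3.3

The function $H_\Omega$ is continuous, and it is strictly increasing wherever its value lies in $(0,1)$. Under (A4), define

$$\Psi(t)=\mathbb EH_{\Omega,\mu}\big(H_\Omega^{-1}(t)\big),\qquad 0<t<1.$$

Set $\Psi(t)=0$ for $t\le0$ and $\Psi(t)=1$ for $t\ge1$. Put $\eta=\Delta^{1/32}$. Lemma 3.1 and Markov's inequality give

$$\mathbb P\big(|T_n-H_\Omega(Q(S))|>\eta\big)\le C\eta. \tag{S.7}$$

By Theorem 3.1(i), for $t\in[0,1]$,

$$\Psi(t-\eta)-C\eta\le\mathbb P(T_n\le t)\le\Psi(t+\eta)+C\eta. \tag{S.8}$$

Under $H_0$ we have $\Psi(t)=t$ on $[0,1]$, which proves (i).

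Since $T_n^\Pi=\hat F^\Pi(Q(S^\Pi))$, the same reasoning conditional on $Z$ bounds $\sup_{t\in[0,1]}|\hat R_n(t)-t|$ by

$$\sup_x\big|\mathbb P(Q(S^\Pi)\le x\mid Z)-H_{\Omega^*}(x)\big|+\eta+\mathbb P\Big(\sup_x|\hat F^\Pi(x)-H_{\Omega^*}(x)|>\eta\ \Big|\ Z\Big).$$

Taking expectations proves (ii).

By (ii), the critical value $\hat c$ is within $\sqrt\eta$ of $1-\alpha$, except with probability $C\sqrt\eta$. Also $\mathbf 1\{T_n>\hat c\}\le\phi_n\le\mathbf 1\{T_n\ge\hat c\}$. With (i), this proves (iii).

For (iv), permuting the $X_t$ by $\pi\in G$ gives the same block scores as permuting the $Y_t$ by $\pi^{-1}$. Neither operation changes $M$. Hence $\phi_n$ is the randomization test for both actions of $G$. A randomization test has exact level whenever the law is invariant under its group [21, Section 17.2]. ∎

For Remark 3.3, let $V_l$ be $S_l-\mathbb ES_l$ or the stacked vector $(S_l^\Pi,S_l^{\Pi'})$. By the covariance inequality for bounded variables, the joint characteristic function of

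$$\sum_lV_l\quad\text{and}\quad\sum_l(V_lV_l^T-\mathbb EV_lV_l^T)$$

changes by at most $16L\alpha_Z(g)\le16\kappa\to0$ on passing to $\mathbb P^\circ$.

Pass to a subsequence along which $\Omega$ and $\Omega^*$ converge. By Lemma 2.1, the first sum satisfies Lyapunov's condition under $\mathbb P^\circ$, and the second tends to zero by the von Bahr–Esseen inequality. Under $H_0$, also $\sum_l|\mathbb ES_l|\to0$. Slutsky's theorem gives the sampling limit. It also shows that the statistics computed under $\Pi$ and $\Pi'$ converge to independent $N(0,I_p)$ vectors. This is Hoeffding's criterion [18, 20] for the stated permutation limit. ∎

### S.5. Proof for Example 3.2

Constants in this section may depend on $\epsilon$. Write $s\sim t$ when no renewal separates $s$ and $t$. Then

$$\rho(k):=\mathbb P(t\sim t+k)\asymp(1+|k|)^{-1-\epsilon}.$$

Put $a=1+\epsilon/2$. The interarrival law is aperiodic, and both it and the stationary delay have finite $a$th moments. The first common renewal of two independent copies then has a finite $a$th moment [25]. Coupling at that time gives $\beta_Z(k)\le Ck^{-a}$ uniformly in $p$, also when the renewal indicators are included in the series. Khintchine's inequality gives (A1) for every $r$, and (A3) holds because $\rho\ge0$. Taking $r$ and $\delta$ large gives the remaining conditions.

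Let $b=\lfloor n^{1/3}\rfloor+1$, $\tau_b=\sum_{|k|\le b}\rho(k)$ and $W_t=X_tY_t$. In this section $\Pi$ is uniform on all permutations of $[n]$, and $W_t^\Pi=X_{\Pi(t)}Y_t$.

*Lagged averages.* The product $W_{t,i}W_{t+k,j}$ has mean $\rho(k)\mathbf 1\{i=j\}$. Given the renewals, two such products at times $s$ and $t$ are uncorrelated unless $t\sim s$ or $t\sim s+k$. The covariance of their conditional means has modulus at most $\rho(k)$ if $|s-t|\le k$, and at most $C(|s-t|-k)^{-a}$ otherwise. These bounds are summable in $s$, uniformly in $k$. For $0\le k\le2b$, the time averages of these products, and of $\mathbf 1\{t\sim t+k\}$, therefore have standard deviation $O(n^{-1/2})$.

For $W^\Pi$, the averages at lag zero are unchanged. Sampling at most four indices with and without replacement differs by $O(1/n)$ in total variation. At positive lags, the averages therefore have second moment at most $\mathbb E\bar X_i^2+C/n=O(1/n)$.

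*The scores.* We have $U:=\sqrt n\,\hat\Sigma_X\hat\beta_n=n^{-1/2}\sum W_t-\sqrt n\bar X\bar Y$, and the last term has norm $O_P(\sqrt{p/n})$. Condition on the renewals, the $Y_t$ and $\Pi$. The coordinates of $n^{-1/2}\sum W_t$ are then i.i.d. weighted sums of signs, as are those of $n^{-1/2}\sum W_t^\Pi$. Their respective variances are

$$v=\frac1n\#\{(s,t):s\sim t\},\qquad v^*=\frac1n\sum_{s\sim t}Y_{\Pi^{-1}(s)}Y_{\Pi^{-1}(t)}.$$

Here $\mathbb Ev\le C$. Keeping only lags up to $2b$ gives $v\ge\tau_{2b}-O_P(b/\sqrt n)$. The comparison with sampling with replacement bounds the second moment of $v^*-1$, given the data and renewals, by $2v/n+v^2(\bar Y^2+C/n)$. So $v^*=1+O_P(n^{-1/2})$. By Chebyshev's inequality,

$$|U|^2=vp+O_P(\sqrt p),\qquad |U^\Pi|^2=p+O_P(\sqrt p).$$

*The statistics.* Since $\|\hat\Sigma_X-I_p\|=o_P(1)$, the least squares estimator has norm $O_P(\sqrt{p/n})$ for both data sets. The residuals $Y_t-X_t^T\hat\beta_n$ thus differ from $Y_t$ by $O_P(p/\sqrt n)$, uniformly in $t$. The sample means subtracted in $\hat\Gamma_n$ are of the same order. Summing over lags and entries gives

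$$\|\hat\Gamma_n-\tau_bI_p\|+\|\hat\Gamma_n^\Pi-I_p\|=O_P(bp^2/\sqrt n)=o_P(1/p).$$

In particular, the truncation of small singular values used in [1] is inactive with probability tending to one. Since $\tau_{2b}/\tau_b\ge1+cb^{-\epsilon}$,

$$\tilde C_n\ge p+cpb^{-\epsilon}-O_P(\sqrt p),\qquad \tilde C_n^\Pi=p+O_P(\sqrt p).$$

By Markov's inequality, the permutation critical value is $p+O_P(\sqrt p)$. Finally, $\sqrt p\,b^{-\epsilon}\asymp n^{\epsilon/6}\to\infty$, so the rejection probability tends to one. ∎

### S.6. Proof of Theorem 4.1

Davydov's covariance inequality [26] bounds the lag-$k$ autocovariance of $u^T\tilde X_t\tilde Y_t$ by $Ck^{-a(1-2/r)}$, which is summable. With (A3), this gives $cI_p\preceq\Gamma\preceq CI_p$. After a further linear change of the regressors and an enlargement of $K$, we may take $\Gamma=I_p$.

By (S.2) and (S.3), $\|\operatorname{Cov}(S(B))/|B|-I_p\|\to0$ as $|B|\to\infty$, uniformly in $n$. In particular, $\|\Omega-I_p\|\to0$. The vector $\mu=\sqrt N\operatorname{Cov}(X_1,Y_1)$ satisfies $|\mu|^2=(N/n)\lambda_n$.

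*Step 1: the weight matrix.* We claim that, before normalization of $M$, we have $\mathbb P(\|M\|\le2)\to1$ and

$$\|M-I_p\|_F=o_P(\sqrt p),\qquad |\mu^T(M-I_p)\mu|+|(M-I_p)\mu|^2=o_P(\sqrt p). \tag{S.9}$$

This is immediate in case (a). In case (b), put $U_j=S(P_j)/\sqrt b$. Since $b=o(n/p)$, Lemma 2.1 gives $|\mathbb EU_j|\to0$ and $\|u^TU_j\|_q\le C|u|$. Hence $\|\mathbb E\hat\Gamma-I_p\|\to0$.

We bound the smallest eigenvalue of $\hat\Gamma$ by truncation, in the spirit of [27]. For fixed $A>0$, let $\psi(x)=\min(x^2,A^2)$ and

$$D_A=\sup_{|u|\le1}\Big|\frac1J\sum_j\big\{\psi(u^TU_j)-\mathbb E\psi(u^TU_j)\big\}\Big|.$$

By Berbee's lemma [26], the odd-indexed $U_j$ can be coupled to independent copies, each differing from its original with probability at most $\beta_Z(b)$. The same is true of the even-indexed ones. Since $\psi$ is $2A$-Lipschitz and $\psi(0)=0$, symmetrization and the contraction inequality [28] give

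$$\mathbb ED_A\le A^2\beta_Z(b)+CA\sqrt{p/J}.$$

If instead $p$ is bounded, (A2) shows that for each $u$ the average has variance at most $CA^4(J^{-1}+b^{-a})$. Its Lipschitz constant in $u$ is $O_P(A)$, so a finite net suffices. In either case, $D_A\to0$ in probability.

For all unit $u$ we have $u^T\hat\Gamma u\ge1-o(1)-CA^{2-q}-D_A$. As $A$ is arbitrary, there are constants $\eta_n\to0$ such that the event $\mathcal E=\{\hat\Gamma\succeq(1-\eta_n)I_p\}$ has probability tending to one.

Let $R$ be the matrix absolute value of $M-I_p$. On $\mathcal E$, once $\eta_n\le1/2$, diagonalizing $\hat\Gamma$ gives

$$R\preceq I_p,\qquad R\preceq2\big(\hat\Gamma-(1-2\eta_n)I_p\big).$$

Consequently,

$$\mathbb E[R\mathbf 1_{\mathcal E}]\preceq2\big(\mathbb E\hat\Gamma-(1-2\eta_n)\mathbb P(\mathcal E)I_p\big)\preceq o(1)I_p.$$

Since $R^2\preceq R$ on $\mathcal E$, Markov's inequality applied to $\operatorname{tr}R$ and $\mu^TR\mu$ proves (S.9).

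Replace $M$ by $I_p$ unless $\|M\|\le2$ and $\|M\|_F\ge\sqrt p/2$. This changes the test with probability $o(1)$. After normalization and a further enlargement of $K$, (A4) holds.

*Step 2: the power.* Let $\zeta\sim N(0,I_p)$ and $E=\Omega^{1/2}M\Omega^{1/2}-I_p$, with $M$ unnormalized. The difference between

$$(\Omega^{1/2}\zeta+\mu)^TM(\Omega^{1/2}\zeta+\mu)-\operatorname{tr}(M\Omega)\quad\text{and}\quad|\zeta+\mu|^2-p$$

is

$$\zeta^TE\zeta-\operatorname{tr}E+2\mu^T(M\Omega^{1/2}-I_p)\zeta+\mu^T(M-I_p)\mu.$$

By (S.9), its $L^2$ norm given $M$ is $o_P(\sqrt p)$. The same holds with $\mu=0$. Also $\|M\|_F/\sqrt p\to1$ in probability.

It suffices to consider subsequences along which $\lambda_n/\sqrt p$ converges and $p$ is constant or tends to infinity. Along such a subsequence, $(\chi_p^2-p)/\sqrt p$ and $(\chi_p^2(\lambda_n)-p)/\sqrt p$ have continuous limiting distribution functions $H^{(0)}$ and $H^{(1)}$. The first is strictly increasing on its support.

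The preceding comparison shows that $H_\Omega\to H^{(0)}$ and $H_{\Omega,\mu}\to H^{(1)}$ uniformly, in probability. Hence $\Psi(t)\to H^{(1)}((H^{(0)})^{-1}(t))$, which is continuous on $(0,1)$. By (S.8) and Theorem 3.2(ii),

$$\mathbb E\phi_n\to1-H^{(1)}\big((H^{(0)})^{-1}(1-\alpha)\big).$$

This is also the limit of the benchmark power.

*Step 3: fixed $p$.* The argument of Step 1, with the blocks in place of the batches, gives $\sum_lS_lS_l^T\to I_p$ in probability. The blocks omit only $o(n)$ observations. Summability of the autocovariances, (S.3) and $L/m\to0$ therefore give

$$\sum_lS_l=\sqrt n\,\hat\Sigma_X\hat\beta_n+o_P(1)=O_P(1).$$

With $M$ normalized, it follows that $\sqrt p\,Q(S)=n|\hat\Sigma_X\hat\beta_n|^2-p+o_P(1)$. Along the subsequences of Step 2, $Q(S)$ has the continuous limit law $H^{(1)}$, and (S.7) gives $T_n=H^{(0)}(Q(S))+o_P(1)$. Since $\hat c\to1-\alpha$ in probability, the two tests agree with probability tending to one. ∎
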